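# The extreme roots of Eulerian polynomials have almost maximal algebraic degree for every large index

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diagonal leaves an Eulerian rigidly convex set at an extreme root of the Eulerian polynomial $E_n$, which has degree $n-1$. How well a rational spectrahedral relaxation can capture this point depends on the factorization of $E_n$ over $\mathbb Q$. We prove that, for every sufficiently large $n$, fewer than $(\log n)^5$ roots of $E_n$ fail to be conjugate to the extreme roots, and that the Galois group of the extreme roots has index at most $4$ in the hyperoctahedral group. We also prove that $E_n$ is irreducible, apart from the factor $x+1$, for all but $O(\exp((\log X)^{3/4}))$ indices $n\le X$. Consequently, for large $n$, the extreme roots are not expressible by radicals, and a rational real zero lifting needs more than $n-2-(\log n)^5$ variables for its relaxation to be exact along the diagonal, while $n-2$ variables suffice. We do not prove irreducibility for every index.

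## 1. Introduction

The rows of Pascal's triangle give the polynomials $(1+x)^n$, which split completely over $\mathbb Q$. Their natural multivariate liftings define translated orthants, and the diagonal leaves these at a rational point. We will see that Euler's triangle behaves in the opposite way.

**Definition 1.1 (Eulerian polynomials).** Put $E_n(x)=\sum_{\sigma\in\mathfrak S_n}x^{\operatorname{des}(\sigma)}$. This is $A_{n-1}$ in the notation of [1, 2]. Its roots are simple, negative and closed under inversion [3]. Its *extreme roots* are the root $\xi_n$ nearest to $0$ and $1/\xi_n$.

**Definition 1.2 (Liftings and their relaxations).** A polynomial is *real zero* if its restriction to every real line through the origin has only real zeros. A *rational lifting* of $E_n$ is a real zero polynomial $Q\in\mathbb Q[x_1,\dots,x_\ell]$ with $Q(x,\dots,x)=E_n(x)$. Following [4, 5], define a linear form $\mathcal L_Q$ by $\mathcal L_Q(1)=\deg Q$ and
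$$-\log Q(-\mathbf x)=\sum_{\gamma\ne0}\frac1{|\gamma|}\binom{|\gamma|}{\gamma}\mathcal L_Q(\mathbf x^\gamma)\,\mathbf x^\gamma .$$
With $x_0=1$, the *relaxation* $S(Q)$ is the set of $a\in\mathbb R^\ell$ for which
$$\big(\mathcal L_Q(x_ix_j(1+a\cdot\mathbf x))\big)_{0\le i,j\le\ell}$$
is positive semidefinite. It contains the rigidly convex set of $Q$. It is *exact along the diagonal* if $\xi_n$ is the least $x$ with $(x,\dots,x)\in S(Q)$.

González Nevado [1, 2] applies this relaxation to the lifting of $E_n$ by descent tops and obtains bounds for the extreme roots in terms of radicals. He asks how much more can be gained from other liftings and more variables, and what form the extreme roots have. The limits in both questions are set by the minimal polynomial of $\xi_n$.

For even $n$, the polynomial $x+1$ divides $E_n$, and no other proper factorization is expected. The problem was studied by Heidrich [6]. The best general bound that we know in the literature comes from an Eisenstein argument at the largest prime $p\le n$, which gives an irreducible factor of degree at least $p-1$. By [7], this leaves at most $n^{0.525}$ roots undecided. We reduce that number to $(\log n)^5$ for every large $n$, and we show that only $X^{o(1)}$ indices $n\le X$ have an unexpected factor.

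## 2. Contents

Section 3 states the results and Section 4 collects the tools we quote. Section 5 sorts the roots by their $p$-adic distance to $1$, and Section 6 excludes large factors. Sections 7 and 8 analyze the roots close to $1$. In Section 9 this analysis turns a factor into a congruence for $n$. Section 10 supplies suitable primes, and Section 11 proves the bound for every large index. Sections 12 and 13 count the exceptional indices. Section 14 treats the Galois group and Section 15 returns to the relaxation. Sections 16 and 17 discuss what remains and conclude.

## 3. Overview

Let $f_n$ be the minimal polynomial of $\xi_n$ over $\mathbb Q$, and write $E_n=f_ng_n$.

**Theorem A (Every large index).** *For all sufficiently large $n$, both extreme roots are roots of $f_n$, and*
$$\deg g_n<(\log n)^5 .$$
*Moreover, $E_n$ has $O(\log\log\log n)$ irreducible factors.*

**Theorem B (Very few exceptions).** *The number of $n\le X$ with $g_n\notin\{1,x+1\}$ is $O(\exp((\log X)^{3/4}))$.*

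**Theorem C (Galois group).** *For all sufficiently large $n$, the roots of $f_n$ form $m=\frac12\deg f_n$ reciprocal pairs, and the Galois group of $f_n$ has index at most $4$ in $C_2\wr\mathfrak S_m$. In particular, the extreme roots are not expressible by radicals.*

**Corollary D (Variables needed for exactness).** *For all sufficiently large $n$, a rational lifting of $E_n$ whose relaxation is exact along the diagonal has more than $n-2-(\log n)^5$ variables. Such a lifting with $n-2$ variables exists.*

**Remark 3.1 (Three main steps).**

1. **Leading digits.** If the two leading digits of $n$ in base $p$ satisfy a simple inequality, we can locate all the $p$-adic roots near $1$. We can produce many such primes even when $p$ is only a power of $\log n$.
2. **Last digit.** A factor of small degree confines $n$ to very few classes modulo each of these primes. No integer of the size of $n$ satisfies all these congruences once the degree reaches $(\log n)^5$.
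3. **Moving the index.** For smaller degrees we vary $n$ in a $p$-adic family, one member of which has roots of unity as coefficients. Comparison with this member shows that the value $g(1)$ of a factor $g$ nearly determines $n$.

The use of Newton polygons to exclude degrees of factors follows Coleman [8] and Filaseta [9]. The integrality in Lemma 5.2 is a known estimate for Stirling numbers; see [10]. Exponential sums were used to study digits in prime bases in [11]. The regularization in Lemma 7.1, Stickelberger's congruence in Lemma 8.3 and the interpolation in Section 12 are standard in the theory of $p$-adic $L$-functions [12]. Section 13 uses the idea of Gallagher's larger sieve [13].

## 4. Preliminaries

**Notation 4.1.** Throughout, $N=n+1$, $L=\log n$ and $u=x-1$. We put $c_k=k!\,S(n,k)$, where $S(n,k)$ is a Stirling number of the second kind. A *factor* is a nonconstant monic divisor of $E_n$ in $\mathbb Z[x]$, not necessarily irreducible. We write $\{t\}$ for the fractional part of $t$ and $\|t\|$ for its distance to $\mathbb Z$.

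We use the classical identities [3]
$$\Lambda_n(x):=\sum_{k\ge1}k^nx^k=\Big(x\frac d{dx}\Big)^n\frac1{1-x}=\frac{xE_n(x)}{(1-x)^N},\qquad E_n(x)=\sum_{k=1}^nc_ku^{n-k}.\tag{1}$$
The polynomial $E_n$ is monic, $E_n(0)=1$, $E_n(1)=n!$, and the sum of its roots is $-(2^n-n-1)$.

**Theorem 4.2 (Quoted results).**

1. *(Huxley [14].) Fix $\vartheta>7/12$. If $x^\vartheta\le y\le x$, then $[x,x+y]$ contains $(1+o(1))y/\log x$ primes.*
2. *([14, 15].) Fix $1/6<\vartheta<1$ and $A>0$. For all $x\in[Z,2Z]$ outside a set of measure $O(Z/(\log Z)^A)$, the interval $[x,x+Z^\vartheta]$ contains $(1+o(1))Z^\vartheta/\log Z$ primes.*
3. *(Siegel–Walfisz [16].) For large $n$, the interval $(n-n/L^2,n]$ contains a prime in every reduced class to every modulus at most $L^2$.*
4. *(Fouvry [17].) For large $x$, there are $\gg x/\log x$ primes $p\le x$ such that $p-1$ has a prime factor exceeding $p^{2/3}$.*
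5. *(Maróti [18].) A primitive subgroup of $\mathfrak S_m$ not containing $\mathfrak A_m$ has order less than $50m^{\sqrt m}$.*

**Lemma 4.3 (Integers near a curve).** *There is an absolute $\delta>0$ with the following property. Let $Y$ be large and $Y^{1/2}\le F\le Y^{100}$. Let $\varphi$ be a smooth real function on an interval of length $H\in[1,Y]$, with $|\varphi^{(k)}|\asymp FY^{-k}$ for $2\le k\le101$. For $\beta\ge(\log Y)^{-3}$, the interval contains $O(\beta H+Y^{1-\delta})$ integers $y$ with $\|\varphi(y)\|\le\beta$.*

*Proof.* Choose $k$ with $Y^{-3/2}\le FY^{-k}<Y^{-1/2}$, so that $2\le k\le101$. For $1\le j\le(\log Y)^3$ put $\lambda=jFY^{-k}\in[Y^{-3/2},Y^{-1/3}]$. Van der Corput's estimate [19, Theorem 5.13] gives
$$\sum_y e^{2\pi ij\varphi(y)}\ll Y\lambda^{1/(2^k-2)}+Y^{1-4/2^k}\lambda^{-1/(2^k-2)}\ll Y^{1-2^{-k}/3}.$$
The Erdős–Turán inequality finishes the proof. ∎

## 5. The roots as seen from one prime

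**Notation 5.1.** For a prime $p$, let $v=v_p$ be the valuation on $\overline{\mathbb Q}_p$ with $v(p)=1$. Let $s(k)$ be the sum of the digits of $k$ in base $p$, so that $v(k!)=(k-s(k))/(p-1)$. Fix $\varpi$ with $\varpi^{p-1}=-p$. Define integers $r=r_p$ and $J$ by
$$n=r+(p-1)J,\qquad 1\le r\le p-1 .$$

**Lemma 5.2 (Position of the roots).** *Exactly $r-1$ roots $\alpha$ of $E_n$ have $v(\alpha-1)=0$. The polynomial $E_n(1+\varpi w)/n!$ has integral coefficients, and its reduction is $R(w^{p-1})$, where*
$$R(W)=\sum_{j=0}^J\binom{n+j}{j}W^j\in\mathbb F_p[W].$$
*In particular, every root satisfies $0\le v(\alpha-1)\le1/(p-1)$.*

*Proof.* Since $k^n\equiv k^r\pmod p$, identity (1) gives $E_n\equiv(1-x)^{n-r}E_r$. As $E_r(1)=r!$ is a unit, the first claim follows.

Put $y=(e^{\varpi\tau}-1)/\varpi$. Its coefficient of $\tau^j$ has valuation $(s(j)-1)/(p-1)$, and it reduces to $1$ when $j$ is a power of $p$, by Wilson's theorem. Thus $\bar y=\sum_i\tau^{p^i}$ and $\tau=\bar y-\bar y^p$. From $c_k=n!\,[t^n](e^t-1)^k$ we get
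$$E_n(1+\varpi w)/n!=\sum_{k=1}^n\big([\tau^n]y^k\big)w^{n-k}.$$
In characteristic $p$ we have $d\tau=d\bar y$. Therefore
$$[\tau^n]\bar y^k=\operatorname{Res}\frac{\bar y^k\,d\bar y}{(\bar y-\bar y^p)^{N}}=[\bar y^{\,n-k}](1-\bar y^{p-1})^{-N}.$$
This gives the reduction. The constant term is $1$, so no root has $v(w)>0$. ∎

**Definition 5.3 (Three kinds of roots).** Put $\varepsilon(\alpha)=1-(p-1)v(\alpha-1)\in[0,1]$. A root is *far* if $\varepsilon=1$, *intermediate* if $0<\varepsilon<1$, and *deep* if $\varepsilon=0$.

**Corollary 5.4 (First constraints on a factor).** *Let $g$ be a factor of degree $d$. Then*
$$\sum_{g(\alpha)=0}\varepsilon(\alpha)=d-(p-1)\,v(g(1)).\tag{2}$$
*If $p>d+1$, all roots of $g$ are far, and hence $d<r_p$. Moreover, $2^d\le g(1)\le2^{d^2}$.*

*Proof.* Identity (2) follows from $g(1)=\prod(1-\alpha)$. It shows that the integer $v(g(1))$ is at most $d/(p-1)$, so this integer vanishes for $p>d+1$. Each of the at most $d$ other primes contributes at most $p^{d/(p-1)}\le2^d$ to $g(1)$. Finally, $g(1)=\prod(1+|\alpha|)\ge2^d\sqrt{g(0)}=2^d$. ∎

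## 6. Previous bound and large factors

We recall the Eisenstein argument, which we need again in Section 14.

**Lemma 6.1 (Primes close to $n$).** *If $n/2+1<p\le n$, then exactly $p-1$ roots are not far. They are closed under inversion, and they are the roots of one irreducible polynomial over $\mathbb Q_p$ whose Galois group is cyclic of order $p-1$.*

*Proof.* Here $n-r=p-1$. The valuations $v(\alpha-1)$ add up to $v(n!)=1$, so each nonzero one equals $1/(p-1)$. Each of these roots therefore generates a totally ramified extension of degree $p-1$. This extension is cyclic because $\mathbb Q_p$ contains the roots of unity of order $p-1$. Finally, $v(\alpha^{-1}-1)=v(\alpha-1)$. ∎

**Proposition 6.2 (No large factors).** *For large $n$, no factor has degree $d\in[n^{1/101},n/2]$.*

*Proof.* If $d\ge n^{2/3}$, take a prime $p\in[n-n^{0.6},n]$. Then $p>d+1$ and $r_p=n-p+1<d$, contrary to Corollary 5.4.

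If $d<n^{2/3}$, put $\beta=(\log d)^{-2}$ and $H=\beta d$. For every prime $p$ with $y=p-1\in(d,d+H]$ we have $d<r_p\le y$, and so $\|n/y\|\le\beta$. There are $(1+o(1))H/\log d$ such primes. But Lemma 4.3, with $Y=d$ and $F=n/d$, allows only $O(H/(\log d)^2)$ such integers $y$. ∎

## 7. Intermediate roots

In this section $p$ is odd. For $|\varpi|<\rho<1$, let $|\cdot|_\rho$ be the Gauss norm on $\mathbb Q_p(u)$ with $|u|_\rho=\rho$. Write $G\approx G'$ if $|G-G'|_\rho<|G'|_\rho$.

Call $k$ a *vertex* if $E_n\approx c_ku^{n-k}$ for some such $\rho$. The least vertex is $r$. By the theory of Newton polygons, each pair of consecutive vertices $k<k'$ accounts for $k'-k$ intermediate roots, and these satisfy
$$v(c_{k'})-v(c_k)=(k'-k)\,v(\alpha-1).\tag{3}$$
All intermediate roots arise in this way, and $\varepsilon$ strictly decreases from each pair to the next.

**Lemma 7.1 (Congruences for the vertices).** *Every vertex satisfies $k\equiv r\pmod{p-1}$. Every vertex $k>r$ satisfies $p\mid k+1$.*

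*Proof.* Write $\Lambda_n=\sum_{j\ge1}b_ju^{-j}$ and $K=k+1$. By (1), $\Lambda_n\approx b_Ku^{-K}$ for a suitable $\rho$. For a positive integer $a$ prime to $p$, consider
$$\Theta_a=a^N\Lambda_n(x^a)-\Lambda_n(x)=\Big(x\frac d{dx}\Big)^n\Big(\frac a{1-x^a}-\frac1{1-x}\Big).$$
This function has no pole in $|u|<1$, so it is a power series there. Hence $\Theta_a\approx cu^{-j}$ is impossible for $j\ge1$.

Take for $a$ a primitive root modulo $p$, and note that $x^a-1\approx au$. If $p-1\nmid N-K$, then $\Theta_a\approx(a^{N-K}-1)b_Ku^{-K}$, which is impossible. This proves the first claim.

Now take $a=1+p$. Then $x^a-1=u(1+\omega)$, where $\omega=x(x^p-1)/u\approx u^{p-1}$ because $|p|<\rho^{p-1}$. For every $j$,
$$\big|a^N(1+\omega)^{-j}-1+ju^{p-1}\big|_\rho<\rho^{p-1}.$$
If $p\nmid K$, it follows that $\Theta_a\approx-Kb_Ku^{p-1-K}$, and so $K\le p-1$. But a vertex $k>r$ has $k\ge r+p-1$ by the first claim. ∎

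**Lemma 7.2 (Form of the intermediate roots).** *Let $\alpha$ be an intermediate root with $\varepsilon=\varepsilon(\alpha)\ge4/(pr)$. Then there is an integer $\lambda$ with $0\le\lambda\le r$ such that*
$$\varepsilon=\frac1{r+1+p\lambda}\qquad\text{and}\qquad (J-1-\lambda)\bmod p\ \ge\ r-\lambda .$$
*Exactly $(p-1)/\varepsilon$ roots share this value of $\varepsilon$. In particular, an intermediate root with $\varepsilon>4/p$ has $\varepsilon=1/(r+1)$.*

*Proof.* For a vertex $k$, consider the integer
$$H(k)=\frac{k-r}{p-1}-v(c_k)=\frac{s(k)-r}{p-1}-v(S(n,k)).$$
We have $H(r)=0$. Let $\alpha$ belong to the consecutive vertices $k<k'$. Equation (3) says that $H(k')-H(k)=\varepsilon(k'-k)/(p-1)$, so $H$ strictly increases along the vertices.

By Lemma 7.1, $k'=r+(p-1)\ell$ with $\ell=r+1+p\lambda$ and $\lambda\ge0$. Earlier pairs of vertices have larger $\varepsilon$, so $H(k')\ge\varepsilon\ell$.

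Suppose that $\lambda>r$. Since $k'<p^2(\lambda+1)$, it has at most $3+\log_p\lambda$ digits. Hence
$$\varepsilon<\frac{3+\log_p\lambda}{p\lambda}<\frac4{pr},$$
contrary to the hypothesis.

So $\lambda\le r$, and the digits of $k'$ are $\lambda$, $r-\lambda$ and $p-1$. This gives $H(k')=1-v(S(n,k'))$. As $H(k')>0$, we conclude that $H(k')=1$ and $p\nmid S(n,k')$. It follows that $k=r$ and $\varepsilon=1/\ell$.

Finally, write $k'=p\kappa-1$, so that $\kappa-1=p\lambda+(r-\lambda)$. Modulo $p$,
$$\sum_iS(i,k')t^i=\frac{t^{k'}}{\prod_{j=1}^{k'}(1-jt)}\equiv\frac{t^{k'}}{(1-t^{p-1})^\kappa},$$
and therefore
$$S(n,k')\equiv\binom{J-1-\lambda}{p\lambda+r-\lambda}.$$
Lucas's theorem gives the claimed inequality. ∎

## 8. Deep roots and good primes

The deep roots correspond to the roots of $R$. We now choose primes for which $R$ has no root other than $1$.

**Definition 8.1 (Good primes).** An odd prime $p$ is *good* for $n$ if some integer $a\ge2$ satisfies
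$$\frac1p\le1-\frac n{p^a}\le\Big\{\frac n{p^{a-1}}\Big\}.$$

**Lemma 8.2 (Deep roots at a good prime).** *If $p$ is good and $\alpha$ is deep, then $v(\alpha-\zeta)>1/(p-1)$ for some primitive $p$-th root of unity $\zeta$.*

*Proof.* The first inequality gives $J<p^{a-1}$. Let $K$ be the least nonnegative residue of $-N$ modulo $p^{a-1}$. The second inequality gives
$$K=p^{a-1}\big(1-\{n/p^{a-1}\}\big)-1\le n/p-1\le J.$$
In characteristic $p$ we have $(1-W)^{-N}\equiv(1-W)^K$ modulo $W^{p^{a-1}}$. Therefore $R=(1-W)^K$.

By Lemma 5.2, $(\alpha-1)/\varpi$ reduces to an element of $\mathbb F_p^\times$. The numbers $(\zeta-1)/\varpi$ represent all these residues. ∎

**Lemma 8.3 (Values at a root of unity).** *Let $p$ be odd, let $\zeta$ be a primitive $p$-th root of unity, and let $M\ge2$. Then*
$$v(\Lambda_{M-1}(\zeta))=\Big\lceil\frac M{p-1}\Big\rceil-\frac M{p-1}-1-v(M).$$

*Proof.* Put $G_i=\sum_{a=0}^{p-1}a^i\zeta^a$. Expanding
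$$\frac1{1-\zeta e^t}=\frac{\sum_{a=0}^{p-1}\zeta^ae^{at}}{1-e^{pt}}$$
with the Bernoulli numbers $B_j$ gives
$$\Lambda_{M-1}(\zeta)=-\frac{G_M}{pM}-\sum_{j=1}^M\binom{M-1}{j-1}\frac{B_jp^{j-1}}jG_{M-j}.$$
The last sum is integral, since $B_1=-1/2$ and $v(B_j)\ge-1$.

Let $i\in[1,p-1]$ be congruent to $M$ modulo $p-1$. Modulo $p$,
$$G_M\equiv\sum_{l=0}^{p-1}(\zeta-1)^l\sum_{a=0}^{p-1}a^i\binom al .$$
The inner sum is $0$ modulo $p$ for $l<p-1-i$, and it is a unit for $l=p-1-i$. Thus $v(G_M)=(p-1-i)/(p-1)<1$. The term $G_M/(pM)$ has negative valuation and dominates. ∎

**Lemma 8.4 (Roots near a root of unity).** *Let $p$ and $\zeta$ be as above, and let $\alpha$ be a root of $E_n$ with $\nu=v(\alpha-\zeta)-1/(p-1)>0$. There are integers $0\le k_1<k_2$ such that $h=\nu(k_2-k_1)$ is a positive integer,*
$$h\le\nu k_2\le v(N+k_2),$$
*and either $k_1=0$ or $p\mid N+k_1$.*

*Proof.* Write $\alpha=\zeta e^{\varpi\tau}$, so that $v(\tau)=\nu$. The only pole of $\Lambda_n$ is $1$, so
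$$0=\Lambda_n(\alpha)=\sum_{k\ge0}\Lambda_{n+k}(\zeta)\frac{(\varpi\tau)^k}{k!}.$$
By Lemma 8.3, the $k$-th term has valuation $\psi(k)+\nu k-1-N/(p-1)$, where
$$\psi(k)=\Big\lceil\frac{N+s(k)}{p-1}\Big\rceil-v(N+k)\in\mathbb Z.$$
The minimum valuation is attained at two indices $k_1<k_2$, so $h=\psi(k_1)-\psi(k_2)$ is an integer. Each minimizing index satisfies $\nu k\le\psi(0)-\psi(k)\le v(N+k)$. This gives the remaining claims. ∎

## 9. Extraction of a congruence from a factor

For an integer $B\ge2$ put $\eta=1/(10B)$ and
$$I(d,B)=\Big[1+\frac d{B-\eta},\ 1+\frac d{B-2\eta}\Big].$$

**Proposition 9.1 (The congruence).** *Let $n$ be large, and let $E_n$ have a factor $g$ of degree $d\le\sqrt n$. Let $p\in I(d,B)$ be a good prime with $p>B^2L$. Then $p^h\mid N+k$ for some integers $1\le h\le L$ and $k\ge0$ satisfying one of the following:*

1. *$h=1$ and $k\le2B$;*
2. *$k$ divides $hi(p-1)$ for some integer $1\le i<B$.*

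*Proof.* We have $\theta:=B-d/(p-1)\in[\eta,2\eta]$ and $4B/(p-1)\le\eta$.

**Step 1: $r$ is close to $p-1$.** Consider the intermediate roots of $g$ with $\varepsilon>4/p$. They form a Galois-stable set over $\mathbb Q_p$, so their valuations $v(\alpha-1)$ add up to an integer $j_0\le v(g(1))<B$. Each has $\varepsilon=1/(r+1)$ by Lemma 7.2, so together they contribute $(p-1)j_0/r$ to (2).

The other roots contribute at most $r-1+4d/p\le r+4B$. Dividing (2) by $p-1$, we find that
$$\sigma:=B-v(g(1))-\frac{j_0}r\qquad\text{satisfies}\qquad0<\sigma\le3\eta+\frac r{p-1}.$$
By its form, $\sigma\ge1/r$ and $\sigma>1-B/r$.

If $r\le2B$, then $5\eta\le\sigma\le4\eta$, which is absurd. So $r>2B$, which gives $\sigma>1/2$ and then $r>(p-1)/3$. This in turn gives $\sigma>1-\eta$ and $r>(1-4\eta)(p-1)$. Thus
$$b:=p-1-r<\frac{p-1}{2B}.\tag{4}$$

Since $d>p-1$, some root $\alpha$ of $g$ is not far. Let $e\le d$ be the ramification index of $\mathbb Q_p(\alpha)$.

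**Step 2: $\alpha$ is intermediate.** Write $v(\alpha-1)=j/e$, so that $1\le j<B$. Then $m=e\varepsilon(\alpha)=e-j(p-1)$ is a positive integer. In particular $\varepsilon(\alpha)\ge1/(Bp)\ge4/(pr)$, and Lemma 7.2 gives
$$m(r+p\lambda)=j(p-1).$$
Hence $m<2B$ and $m\lambda<B$. Reducing modulo $p-1$ gives $m\lambda\equiv mb$. Both sides lie in $[0,p-1)$ by (4), so $\lambda=b<B$.

The inequality of Lemma 7.2 now says that $J\equiv b-t\pmod p$ for some $0\le t\le2b$. Therefore
$$N\equiv r+1-J\equiv t-2b\pmod p.$$
This is the first alternative.

**Step 3: $\alpha$ is deep.** Take $\zeta$ from Lemma 8.2. By Krasner's lemma, $\zeta\in\mathbb Q_p(\alpha)$. So $e=i(p-1)$ with $i<B$, and $m=e\nu$ is a positive integer, in the notation of Lemma 8.4.

Since $\nu\ge1/d$, that lemma gives $k_2\le\sqrt n\log_p(N+k_2)$. For large $n$ this forces $k_2\le N$, and so $h\le\log_p(2N)\le L$. Now
$$m(k_2-k_1)=hi(p-1),\qquad hi<p .$$
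Thus $p\nmid k_2-k_1$. As $p\mid N+k_2$, we must have $k_1=0$. The second alternative holds with $k=k_2$. ∎

**Corollary 9.2 (Few primes satisfy it).** *Let $n$ be large and let $E_n$ have a factor of degree $d\le\sqrt n$. If $I(d,B)\subseteq[P,2P]$ and $P>B^2L$, then $I(d,B)$ contains $O(BL^2\sqrt P)$ good primes.*

*Proof.* Apply Proposition 9.1 to such a prime $p$. If $k>BL\sqrt P$, then $km=c(p-1)$ for positive integers $c\le BL$ and $m\le2\sqrt P$. Since $p\mid N+k$, this gives $p\mid mN-c$.

So $p$ divides one of the numbers $N+k$ with $k\le BL\sqrt P$, or one of these numbers $mN-c$. These are $O(BL\sqrt P)$ positive integers below $n^2$, and each has $O(L)$ prime factors. ∎

## 10. Choosing good primes

Good primes are abundant just above the numbers $n^{1/a}$. For larger $d$ one such window is enough. For smaller $d$ we use many.

**Lemma 10.1 (One window).** *Let $n$ be large and $L^{20}\le d\le n^{1/101}$. There are $P$ and $B\ge2$ with $L\le P^{0.057}$ and $B\le P^{1/8}$ such that $I(d,B)$ lies in $[P,2P]$ and contains at least $P^{0.745}$ good primes.*

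*Proof.* Let $a$ be the least positive integer with $P:=n^{1/a}\le d/L^2$, and put $B=\lfloor d/P\rfloor\ge L^2/2$. Then $a\ge101$, and minimality gives
$$L^{18}\le d/L^2<P^{1.01}.$$
The bounds for $L$ and $B$ follow. The interval $I(d,B)$ lies in $[P+1,P(1+3/B)]$ and has length $H\ge P/(10B^2)\ge P^{3/4}/10$. By Theorem 4.2(1), it contains $(1+o(1))H/\log P$ primes.

Put
$$\beta(x)=1-\frac n{x^a},\qquad\varphi(x)=\frac n{x^{a-1}}+(a-1)x .$$
The function $\beta$ is increasing and concave, with $\beta(P)=0$ and $\beta(x)\le a(x-P)/P$. Also $\varphi'=(a-1)\beta$. Every prime $p\ge P+1$ has $\beta(p)\ge1/p$, so if it is not good then $\{\varphi(p)\}<\beta(p)$.

Let $p<p'$ be two primes of the interval that are not good. Concavity gives $\beta(p'-1)\ge\beta(p')/2$. Hence
$$\varphi(p')-\varphi(p)\ge\beta(p')>\{\varphi(p')\},$$
and so $\lfloor\varphi(p)\rfloor<\lfloor\varphi(p')\rfloor$. The number of primes that are not good is therefore at most
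$$2+H\max\varphi'\le2+\frac{3a^2H}B\le2+\frac{6H}{(\log P)^2},$$
where we used $a=L/\log P$. This is negligible compared with $H/\log P$. ∎

**Lemma 10.2 (Many windows).** *Let $n$ be large and $L^{5/4}\le d\le L^{20}$. Then $I(d,2)\subseteq[d/2,d]$ contains $\gg d/(\log d)^4$ good primes.*

*Proof.* Put $\beta=(\log d)^{-2}$ and $Y=d\log d/L$, so that $d^{1/5}\le Y\le d$. Consider the disjoint windows
$$W_a=\big[n^{1/a}e^{\beta/a},\ n^{1/a}e^{2\beta/a}\big]$$
contained in $I(d,2)$. There are $\asymp L/(\log d)^2$ of them. Each has $a\asymp L/\log d$ and length $\asymp\beta Y$, so their total length is $\asymp d/(\log d)^3$.

Apply Theorem 4.2(2) with $Z=d/2$, $\vartheta=0.18$ and $A=4$, and integrate over the intervals $[x,x+Z^\vartheta]$ contained in a window. This shows that the windows contain $\gg d/(\log d)^4$ primes.

On $W_a$ we have $1/x\le1-n/x^a\le2\beta$. So a prime $p\in W_a$ that is not good satisfies $\{n/p^{a-1}\}<2\beta$. For bounded $k$, the $k$-th derivative of $n/x^{a-1}$ has size $\asymp dY^{-k}$ on $W_a$. By Lemma 4.3, there are $O(\beta^2Y)$ such integers in each window, and $O(d/(\log d)^5)$ in total. ∎

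## 11. The bound for every large index

*Proof of Theorem A.* Let $n$ be large. We claim that no factor has degree $d\in[L^5,n/2]$.

- For $d\ge n^{1/101}$, this is Proposition 6.2.
- For $L^{20}\le d\le n^{1/101}$, Lemma 10.1 gives $P^{0.745}$ good primes, while Corollary 9.2 allows only $O(P^{0.739})$.
- For $L^5\le d\le L^{20}$, Lemma 10.2 gives $\gg d/(\log d)^4$ good primes, while Corollary 9.2 allows only $O(d^{0.9})$.

If all irreducible factors had degree below $L^5$, some product of them would have degree in $[L^5,2L^5]$. So one irreducible factor $f$ has degree above $n/2$, and its cofactor $g$ has degree below $L^5$.

The sum of the roots shows that $|1/\xi_n|\ge(2^n-n-1)/(n-1)$. Every root of $g$ has absolute value less than $g(1)\le2^{L^{10}}$. Hence $f(1/\xi_n)=0$. The reciprocal polynomial of $f$ is an irreducible factor of the same degree, so it equals $f$. Therefore $f=f_n$ and $g=g_n$.

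Let $d_1\le\dots\le d_t$ be the degrees of the irreducible factors of $g_n$. Let $p$ be the least prime exceeding $d_j+1$. All roots of the first $j$ factors are far at $p$, so $d_1+\dots+d_j\le p-2$. By Theorem 4.2(1),
$$d_1+\dots+d_{j-1}=O(d_j^{2/3}).$$
Since $d_t<L^5$, this gives $t=O(\log\log L)$. ∎

## 12. Moving the index $q$-adically

We now count the indices having a factor of a given small degree. We begin by showing that $g(1)$ takes few values.

**Lemma 12.1 (Few values at $1$).** *As $g$ ranges over the factors of degree $d$ of all Eulerian polynomials, $g(1)$ takes at most $\exp(d^{1/2+o(1)})$ values as $d\to\infty$.*

*Proof.* Only primes $p\le d+1$ divide $g(1)$, and each exponent lies in $[0,d]$. Let $p>\sqrt d$. By Lemmas 5.2 and 7.2, the sum in (2) is at most
$$r-1+\min\Big(p-1,\frac d{r+1}\Big)+\frac{4d}p\le p+\frac{5d}p .$$
This inequality is clear if $r+1\le d/p$. Otherwise it follows from $y+d/y\le p+d/p$ for $y\in[d/p,p]$.

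The sum in (2) is also a nonnegative integer congruent to $d$ modulo $p-1$. It is therefore determined by $d$ and $p$, and so is $v_p(g(1))$, unless $p-1$ divides $d-j$ for some $0\le j\le6\sqrt d$. By the divisor bound, only $d^{1/2+o(1)}$ exponents remain undetermined, including those of the primes $p\le\sqrt d$. ∎

Fix an odd prime $q$ and an integer $1\le r\le q-1$. In the rest of this section, $v=v_q$. Let $\chi$ be the $r$-th power of the Teichmüller character modulo $q$. Put
$$T_n=(1+q)^n-1,\qquad\mathcal F(x)=\sum_{a=1}^{q-1}\chi(a)x^{q-1-a}.$$
The polynomial $\mathcal F$ is monic of degree $q-2$, and its coefficients are roots of unity.

**Lemma 12.2 (The family of far roots).** *There is a monic $U(T,x)\in\mathbb Z_q[[T]][x]$ of degree $r-1$ such that $U(0,x)$ divides $\mathcal F$ and, for all positive $n\equiv r\pmod{q-1}$,*
$$U(T_n,x)\equiv\prod_{\alpha\text{ far root of }E_n}(x-\alpha)\pmod{q^n}.$$

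*Proof.* For $q\nmid a$, write $a$ as a root of unity times $(1+q)^{l(a)}$ with $l(a)\in\mathbb Z_q$, and put $\kappa(a)=\chi(a)(1+T)^{l(a)}$. For $q\mid a$, put $\kappa(a)=0$. Define
$$\gamma_k=\sum_{a=0}^k(-1)^{k-a}\binom ka\kappa(a),\qquad F(T,z)=\sum_{k\ge1}\gamma_kz^{k-1}.$$
Modulo any power of $(q,T)$, the function $\kappa$ is periodic with period a power of $q$. So $\gamma_k\to0$, and $F$ is a restricted power series in $z$.

At $T=T_n$ we have $\kappa(a)\equiv a^n\pmod{q^n}$. Hence
$$F(T_n,z)\equiv\sum_kc_kz^{k-1}=\prod_{E_n(\alpha)=0}\big(1-(\alpha-1)z\big)\pmod{q^n}.\tag{5}$$
In particular, $F$ modulo $(q,T)$ is a polynomial of degree $r-1$ with constant term $1$.

By Hensel's lemma for restricted power series [20, Chapter III, §4.3], $F$ is uniquely a unit times a monic polynomial $W(T,z)$ of degree $r-1$. The constant term of $W$ is a unit. Put
$$U(T,x)=u^{r-1}W(T,1/u)/W(T,0).$$
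By uniqueness, the factorization commutes with specialization and with reduction modulo $q^n$. In (5), the roots that are not far contribute a unit. This proves the congruence.

At $T=0$, summing a geometric series gives
$$zF(0,z)=\sum_{a\ge1}\frac{\chi(a)z^a}{(1+z)^{a+1}}=\frac{z^{q-1}\mathcal F(1+1/z)}{(1+z)^q-z^q}.$$
The denominator is $1$ modulo $q$, so it is a unit. Therefore $U(0,x)$ divides $\mathcal F$. ∎

**Lemma 12.3 (Few approximate zeros).** *Let $\Xi\in\mathbb Z_q[[T]]$ satisfy $v(\Xi(0))\le V$, where $V\ge1$. Then $v(\Xi(T_n))\ge n$ for only $O(V^2\log X)$ positive integers $n\le X$, with an absolute implied constant.*

*Proof.* By Weierstrass preparation, $\Xi$ is a unit times $q^\mu\prod_i(T-t_i)$, with $v(t_i)>0$ and $\mu+\sum v(t_i)\le V$. At most $V$ of the $t_i$ have $v(t_i)\ge1$. For the others, $v(T_n-t_i)=v(t_i)$.

So each solution $n\ge100V^2$ satisfies $v(T_n-t_i)\ge n/(2V)$ for one of at most $V$ zeros $t_i$. If $n<n'$ share this zero, then
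$$1+v(n'-n)=v(T_{n'}-T_n)\ge n/(2V)\ge5\sqrt n,$$
and so $n'\ge2n$. ∎

**Proposition 12.4 (Factors of a given degree).** *There is an absolute $d_0$ with the following properties.*

1. *For $d\ge d_0$, at most $\exp(O(d^{0.59}\log d))\log X$ indices $n\le X$ have a factor of degree $d$.*
2. *Only $O(\log X)$ indices $n\le X$ have an irreducible factor $g\ne x+1$ of degree below $d_0$.*

*Proof.* (1) Choose a prime $q$ with $d+1<q\le d+d^{0.59}$. Fix the values of $r=r_q>d$ and of $c=g(1)\in[2^d,2^{d^2}]$. By Lemma 12.1, the number of choices is within the claimed bound.

Let $\beta_1(T),\dots,\beta_{r-1}(T)$ be the roots of $U(T,x)$, and put
$$\Xi(T)=\prod_{|I|=d}\Big(c-\prod_{i\in I}(1-\beta_i(T))\Big).$$
This is an integer polynomial in the coefficients of $U$. Suppose that $E_n$ has a factor with the given values of $d$, $r$ and $c$. Its roots are far, so $v(\Xi(T_n))\ge n$ by Lemma 12.2.

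It remains to bound $v(\Xi(0))$. Let $\Pi$ be the same product formed with all $q-2$ roots of $\mathcal F$. It is a cyclotomic integer of degree less than $q$. Since $\Xi(0)$ is a subproduct, $v(\Xi(0))\le v(\Pi)$.

Suppose that a complex polynomial $G$ of degree less than $q$ equals $(x-\beta)G_1$. Then each coefficient of $G_1$ is bounded by the sum $\|G\|_1$ of the absolute values of the coefficients of $G$. To see this, divide from the top if $|\beta|\le1$, and from the bottom otherwise. Thus $\|G_1\|_1\le q\|G\|_1$.

Removing $q-2-d$ roots from $\mathcal F$ in this way shows that, in every complex embedding,
$$\Big|\prod_{i\in I}(1-\beta_i)\Big|\le q^{q-1-d}<2^d\le c$$
for $d\ge d_0$. So every factor of $\Pi$ is nonzero and has absolute value at most $2c$. Taking the norm to $\mathbb Q$ gives
$$v(\Xi(0))\le q\binom{q-2}d\log_2(2c)=\exp\big(O(d^{0.59}\log d)\big).$$
Lemma 12.3 now proves (1).

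(2) The coefficients of $g$ are positive integers with sum at most $2^{d_0^2}$, so there are finitely many possible $g$. Fix one of them, a prime $q>d_0+1$, and $r=r_q$. Let $\Xi(T)$ be the resultant of $g$ and $U(T,x)$. Again $g\mid E_n$ implies $v(\Xi(T_n))\ge n$, so it suffices to show that $\Xi(0)\ne0$.

Otherwise, some root $\alpha$ of $g$ is a root of $\mathcal F$. Every conjugate of $\alpha$ is then a root of a polynomial whose coefficients have modulus $1$, so it lies in $(-2,0)$. The algebraic integer $\alpha+1$ then has norm of absolute value less than $1$. Hence $\alpha=-1$, which was excluded. ∎

## 13. Counting the exceptional indices

*Proof of Theorem B.* It suffices to count $n\in(X/2,X]$ for large $X$ and sum over dyadic intervals. By Theorem A, an exceptional $n$ has an irreducible factor $g\ne x+1$ of degree $d<(\log n)^5$.

By Proposition 12.4, the degrees $d\le(\log X)^{5/4}$ account for $O(\exp((\log X)^{0.74}))$ indices, because $0.59\cdot\frac54<0.74$.

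Now fix $d$ with $(\log X)^{5/4}<d<(\log X)^5$. For each prime $p$, Definition 8.1 holds on a union of $O(p\log X)$ intervals of $n\le X$. So $(X/2,X]$ splits into $O(d^2\log X)$ intervals on each of which the set $\mathcal G$ of good primes in $I(d,2)$ is constant. By Lemma 10.2, $|\mathcal G|\ge d^{9/10}$.

Suppose that $Z$ indices in one such interval have a factor of degree $d$. Fix $p\in\mathcal G$. Proposition 9.1, with $B=2$, attaches to each of these indices a pair $(h,k)$ with $h\le\log X$. Either $h=1$ and $k\le4$, or $k\mid h(p-1)$. By the divisor bound, the sum of $1/h$ over all possible pairs is at most $d^{1/20}$.

Let $Z_{h,k}$ be the number of indices with the pair $(h,k)$. Two indices with the same pair are congruent modulo $p^h$. The Cauchy–Schwarz inequality gives
$$\sum_{n\ne n'}v_p(n-n')\ge\sum_{h,k}hZ_{h,k}(Z_{h,k}-1)\ge Z^2d^{-1/20}-Z\log X .$$
Summed over $p\in\mathcal G$, the left side is at most $Z^2\log X\le Z^2d^{4/5}$. Therefore
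$$Z^2d^{-1/20}-Z\log X\le Z^2d^{-1/10},$$
and so $Z\le d$. Summing over the intervals and over $d$ gives only $(\log X)^{O(1)}$ further indices. ∎

## 14. The Galois group and radicals

*Proof of Theorem C.* By Theorem A, the roots of $f_n$ are closed under the inversion $\iota$, and none is $\pm1$. So its Galois group $G$ lies in $C_2\wr\mathfrak S_m$. Let $\overline G\le\mathfrak S_m$ be the transitive group induced on the $m$ pairs.

**Step 1: $\overline G$ is primitive.** Suppose that it has $k\ge2$ blocks of size $b\ge2$, and put $y=\min(k,b)\le\sqrt n$. Let $p\in(n-n/L^2,n]$ be prime.

By Lemma 6.1, a decomposition group at $p$ has an orbit of $(p-1)/2\ge(1-2/L^2)m$ pairs. This orbit meets $k'\le k$ blocks, each in the same number $b'\le b$ of pairs. Hence $(p-1)/2=k'b'$ has a divisor in $[(1-2/L^2)y,\,y]$.

If $y<L^2/2$, this divisor is $y$. All these primes are then $1$ modulo $2y$, contrary to Theorem 4.2(3).

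If $y\ge L^2/2$, the number of integers $p$ in the interval with such a divisor is at most
$$\Big(\frac{2y}{L^2}+1\Big)\Big(\frac n{L^2y}+1\Big)\le\frac{8n}{L^4}.$$
But the interval contains $(1+o(1))n/L^3$ primes.

**Step 2: $\overline G$ contains $\mathfrak A_m$.** Let $n/L<p\le n$ be a prime not dividing $N$. The coefficient of $W$ in $R$ is $N\ne0$, so there is a deep root. It is a root of $f_n$ by Corollary 5.4. Its ramification index is divisible by $p-1$, so $p-1$ divides $|G|$.

By Theorem 4.2(4), for $\gg n/L$ of these primes, $p-1$ has a prime factor above $n^{0.6}$. Each such factor occurs for at most $n^{0.4}$ values of $p$. So $\gg n^{0.6}/L$ distinct odd primes divide $|\overline G|$. Theorem 4.2(5) gives $\overline G\supseteq\mathfrak A_m$.

**Step 3: the kernel is large.** Let $V=G\cap C_2^m$. Suppose first that $V$ contains a vector other than $1$ and $\iota$. Multiplying it by its conjugate under a suitable $3$-cycle gives a vector of weight $2$. Then $V$ contains all vectors of even weight, and the index of $G$ is at most $4$.

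Suppose instead that $V\subseteq\{1,\iota\}$. Each $3$-cycle $(i\,j\,k)$ then has a unique lift of order $3$ in $G$, and this lift fixes all roots outside the three pairs. Let $\phi_{ij}$ be the bijection it induces from pair $i$ to pair $j$.

Conjugating by the lift of a $3$-cycle $(k\,k'\,k'')$ avoiding $i$ and $j$ shows that $\phi_{ij}$ does not depend on $k$. Uniqueness of the lifts also gives $\sigma\phi_{ij}\sigma^{-1}=\phi_{\sigma i,\sigma j}$ for all $\sigma\in G$. By double transitivity, $\phi_{ji}\phi_{ij}$ is either always the identity or always $\iota$. Composing the relations
$$\phi_{ji}\phi_{kj}\phi_{ik}=1,\qquad\phi_{ki}\phi_{jk}\phi_{ij}=1$$
excludes the second case, since $\iota^3\ne1$.

Now take a prime $p\equiv1\pmod4$ in $(n-n/L^2,n]$. Inversion is the element of order $2$ in the cyclic group of Lemma 6.1. So some $\sigma\in G$ satisfies $\sigma^2=\iota$ on those $p-1$ roots, and it swaps two of their pairs, say $i$ and $j$.

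We have $\phi_{ij}=\sigma\iota^t$ on pair $i$ for some $t\in\{0,1\}$. Conjugating by $\sigma$ gives $\phi_{ji}=\sigma\iota^t$ on pair $j$. Thus $\phi_{ji}\phi_{ij}=\iota$, a contradiction.

Finally, $G$ is not solvable, by Step 2. ∎

## 15. Exactness of the relaxation along the diagonal

*Proof of Corollary D.* Let $M(x)$ be a rational symmetric linear pencil whose set of positive semidefiniteness has the endpoint $\xi_n$. Near any point where $M$ has its generic rank, its inertia is constant. So the rank drops at $\xi_n$, and some nonzero minor of $M(x)$ is divisible by $f_n$. The size of $M$ is therefore at least $\deg f_n>n-1-L^5$. The pencil of a lifting in $\ell$ variables has size $\ell+1$, which proves the lower bound.

For the upper bound, write $E_n=\prod_{i=1}^{n-1}(1+\lambda_ix)$ and put
$$Q=\prod_{i=1}^{n-1}\Big(1+\lambda_ix_1+\sum_{j=2}^{n-2}\lambda_i^j(x_j-x_1)\Big)=\prod_{i=1}^{n-1}(1+b_i\cdot\mathbf x).$$
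This is a rational lifting. As for any such product of linear factors [4, 5], expanding the logarithm shows that $\mathcal L_Q$ is the sum of the evaluations at the $b_i$.

The pencil at $a$ is thus $C^{\top}\operatorname{diag}(1+b_i\cdot a)\,C$, where $C$ has rows $(1,b_i)$. Column operations turn $C$ into the Vandermonde matrix of the distinct $\lambda_i$, so $C$ is invertible. On the diagonal, the pencil is positive semidefinite exactly for $x\ge\xi_n$. ∎

## 16. Other venues for improvements

**Remark 16.1 (The remaining factors).** We have not shown that the exceptional set of Theorem B is finite. For a fixed factor, Lemma 12.3 forces $T_n$ to be extremely close to one of finitely many $q$-adic numbers. Our argument does not rule out infinitely many such approximations.

**Remark 16.2 (The exact group).** Theorem C leaves the index undetermined among $1$, $2$ and $4$. The inertia groups of Lemma 6.1 do not settle this, because we do not control their action on the far roots.

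**Remark 16.3 (Constants).** The exponents $5$ and $3/4$ are not optimized, and we have not made the thresholds for $n$ explicit.

## 17. Conclusion

For every large $n$, the point where the diagonal leaves the Eulerian rigidly convex set has algebraic degree greater than $n-1-(\log n)^5$ and a nonsolvable Galois group. Outside a set of $X^{o(1)}$ indices up to $X$, its minimal polynomial is $E_n$ or $E_n/(x+1)$. For large $n$, therefore, no bound expressed by radicals is sharp, and the least number of variables of a rational lifting whose relaxation is exact along the diagonal is $n-O((\log n)^5)$.
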